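# A Short Convergence Proof for a Smoothing Penalty Function Method

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the convergence theorem for B. Z. Liu's smoothed $l_1$ penalty algorithm. If the problem is feasible and the penalty subproblems have global minimizers, then every limit point of these minimizers is optimal. If the perturbation function is also lower semicontinuous at zero, then the objective values converge to the optimal value. The proof uses one inequality twice and counts the doublings of the penalty parameter. It needs no compactness, constraint qualification or exact penalty theorem. The same estimate shows that the practical version of the algorithm stops after finitely many steps when its subproblems are solved globally.

## Keywords

Constrained Optimization, Smoothed Penalty Function, Global Convergence, Finite Termination

## 1. Introduction

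We consider the problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,m, \tag{1}$$

where $f,g_j:\mathbb R^n\to\mathbb R$ are continuous. For $\delta\ge0$, let

$$\mathcal F_\delta=\{x\mid g_j(x)\le\delta,\ j=1,\dots,m\},\qquad \varphi(\delta)=\inf_{x\in\mathcal F_\delta}f(x).$$

The feasible set $\mathcal F_0$ is assumed nonempty throughout. The $l_1$ penalty function of Zangwill [2] is

$$F_1(x,\rho)=f(x)+\rho\,v(x),\qquad v(x)=\sum_{j=1}^m\max\{g_j(x),0\}. \tag{2}$$

Under suitable regularity conditions it is *exact*: its minimizers solve $(P)$ once $\rho$ is large (see Han and Mangasarian [3]). Because it has kinks, smooth substitutes have been studied by Pinar and Zenios [4], Gonzaga and Castillo [5], and many others.

Liu [1] uses an exponential smoothing, and doubles $\rho$ whenever the constraint violation exceeds the smoothing parameter. The main result, Theorems 3.1 and 3.2 of [1], is that this algorithm converges without compactness of $\mathcal F_0$. Its proof quotes the exactness of $F_1$, derives an approximate feasibility theorem by contradiction, and shows by a second contradiction that $\rho$ is eventually constant. Two further lemmas complete the argument. However, exactness is not a hypothesis of those theorems, and it does not follow from their hypotheses (Example 4.1 below).

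Penalty methods can also be analyzed without exactness, as in the classical theory of Fiacco and McCormick [6]. For adaptive parameters it is usual to treat bounded and unbounded parameter sequences separately, as in Birgin, Floudas and Martínez [7]. Wang, Zhao, Zhou and Lian [8] give a perturbation theorem for a class of smooth penalty algorithms; we have not been able to compare their proof with ours.

The closest argument known to us is that of Dolgopolik [9]. His universal convergence theorem is set in a duality framework and takes as a hypothesis that the constraint violation tends to zero. For a penalty method with a different update rule, he verifies this hypothesis by contradiction, comparing the current penalty function with the initial one [9, Theorem 3]. That comparison, which also appears in [10, Lemma 3.4], is our inequality (8), and we do not claim it as new.

In this paper the comparison is combined directly with the doubling rule. Late in the run, an iterate outside $\mathcal F_\delta$ doubles $\rho$, yet it can occur only while $\rho$ is below a fixed bound. Hence there are only finitely many such iterates, and both of Liu's theorems follow at once. The argument has no exact penalty theorem, no dual problem, and no case distinction on whether $\rho$ stays bounded. It also bounds the number of iterates outside $\mathcal F_\delta$.

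Section 2 gives the one inequality that is needed. Section 3 proves the main theorem; the complete proof consists of Lemma 2.1 and the proof of Theorem 3.1. Section 4 treats the practical algorithm and gives two examples.

## 2. The Smooth Penalty Function

For $\rho,\varepsilon>0$, the two branches of the smoothing function in [1] can be written as one formula:

$$P_{\rho\varepsilon}(t)=\rho\max\{t,0\}+\frac\varepsilon2\,e^{-\rho|t|/\varepsilon}. \tag{3}$$

The smoothed penalty function is

$$F(x,\rho,\varepsilon)=f(x)+\sum_{j=1}^mP_{\rho\varepsilon}(g_j(x)). \tag{4}$$

The exponential in (3) lies in $(0,1]$, so

$$F_1(x,\rho)\le F(x,\rho,\varepsilon)\le F_1(x,\rho)+\tfrac12m\varepsilon. \tag{5}$$

**Lemma 2.1** *If $x$ is a global minimizer of $F(\cdot,\rho,\varepsilon)$, then*

$$f(x)+\rho\,v(x)\le f(y)+\rho\,v(y)+\tfrac12m\varepsilon\qquad\text{for all }y\in\mathbb R^n. \tag{6}$$

*Proof* Apply (5) to the two sides of $F(x,\rho,\varepsilon)\le F(y,\rho,\varepsilon)$. ∎

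## 3. Convergence of the Smoothed Penalty Algorithm

The algorithm and the two assumptions below are those of [1].

**Algorithm 3.1**

*Step 1.* Choose $\rho_1,\varepsilon_1>0$ and set $k=1$.

*Step 2.* Find a global minimizer $x^k$ of $F(\cdot,\rho_k,\varepsilon_k)$.

*Step 3.* Set $\varepsilon_{k+1}=\varepsilon_k/2$. Set $\rho_{k+1}=\rho_k$ if $x^k\in\mathcal F_{\varepsilon_k}$, and $\rho_{k+1}=2\rho_k$ if not. Increase $k$ by one and return to Step 2.

**(A1)** $F(\cdot,\rho,\varepsilon)$ has a global minimizer whenever $\rho\ge\rho_1$ and $0<\varepsilon\le\varepsilon_1$.

**(A2)** $\varphi$ is lower semicontinuous at $0$.

Since $\varphi$ is nonincreasing, (A2) says that $\varphi(\delta)\to\varphi(0)$ as $\delta\downarrow0$. Parts (a) and (b) of the next theorem are Theorems 3.1 and 3.2 of [1].

**Theorem 3.1** *Assume (A1), and let $\{x^k\}$ be produced by Algorithm 3.1.*

*(a) Every limit point of $\{x^k\}$ is an optimal solution of $(P)$.*

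*(b) If (A2) also holds, then $f(x^k)\to\varphi(0)$.*

*Proof* Apply (6) to $x^k$ and take the infimum over feasible $y$:

$$f(x^k)+\rho_k v(x^k)\le\varphi(0)+\tfrac12m\varepsilon_k. \tag{7}$$

In particular, $\varphi(0)$ is finite. Applying (6) to $x^1$ with $y=x^k$ gives $f(x^1)\le f(x^k)+\rho_1v(x^k)+\frac12m\varepsilon_1$. Adding this to (7), we get

$$(\rho_k-\rho_1)\,v(x^k)\le C:=\varphi(0)-f(x^1)+m\varepsilon_1. \tag{8}$$

Fix $\delta>0$, and discard the finitely many $k$ with $\varepsilon_k>\delta$. Whenever $x^k\notin\mathcal F_\delta$, we have $\rho_k\le\rho_1+C/\delta$ by (8), and $\rho_{k+1}=2\rho_k$ by Step 3. Since $\rho_k$ never decreases, this happens only finitely often. So, by (7), all but finitely many $x^k$ lie in the closed set

$$S_\delta=\{x\in\mathcal F_\delta\mid f(x)\le\varphi(0)+\tfrac12m\delta\}.$$

Part (a) follows because $\bigcap_{\delta>0}S_\delta$ is the set of optimal solutions of $(P)$. Part (b) follows because $\varphi(\delta)\le f\le\varphi(0)+\frac12m\delta$ on $S_\delta$, and under (A2) both bounds tend to $\varphi(0)$ as $\delta\downarrow0$. ∎

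The proof gives somewhat more.

**Corollary 3.1** *Assume (A1), let $\{x^k\}$ be produced by Algorithm 3.1, and let $C$ be as in (8).*

*(a) For $0<\delta\le\varepsilon_1$, the number of indices $k$ with $x^k\notin S_\delta$ is at most*

$$2+\log_2\frac{\varepsilon_1}{\delta}+\log_2\Big(1+\frac{C}{\rho_1\delta}\Big).$$

*(b) $f(x^k)\to\varphi(0+):=\lim_{\delta\downarrow0}\varphi(\delta)$. Hence $f(x^k)\to\varphi(0)$ if and only if (A2) holds.*

*Proof* (a) Note that $C\ge0$ by (8). At most $1+\log_2(\varepsilon_1/\delta)$ indices were discarded. By (7), a remaining iterate lies outside $S_\delta$ only if it lies outside $\mathcal F_\delta$. The $N$-th such iterate satisfies $2^{N-1}\rho_1\le\rho_k\le\rho_1+C/\delta$, which bounds $N$.

(b) Taking the infimum over $y\in\mathcal F_\delta$ in (6) gives $f(x^k)\le\varphi(\delta)+m\rho_k\delta+\frac12m\varepsilon_k$. Letting $\delta\downarrow0$ with $k$ fixed, we obtain $f(x^k)\le\varphi(0+)+\frac12m\varepsilon_k$. In the other direction, the proof of Theorem 3.1 shows that $\liminf_k f(x^k)\ge\varphi(\delta)$ for every $\delta>0$. ∎

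**Remark 3.1** Part (a) bounds how many exceptional iterates there are, not how late they occur. Limits of the kind in part (b) are known for general penalty schemes; see [9, Corollary 1].

The practical algorithm of [1] has a stopping test and a different update of $\varepsilon_k$.

**Algorithm 3.2**

*Step 1.* Choose $\delta,\rho_1,\varepsilon_1>0$ and $0<\eta<1<\sigma$, and set $k=1$.

*Step 2.* Find a minimizer $x^k$ of $F(\cdot,\rho_k,\varepsilon_k)$, and put $h_k=\max_jg_j(x^k)$.

*Step 3.* Stop if $h_k\le\varepsilon_k\le\delta$. Otherwise set

$$(\rho_{k+1},\varepsilon_{k+1})=\begin{cases}(\rho_k,\ \eta\varepsilon_k),&h_k\le\varepsilon_k,\\ (\sigma\rho_k,\ h_k),&h_k>\varepsilon_k,\end{cases}$$

increase $k$ by one and return to Step 2.

## 4. Computational Aspects and Examples

In computations, Step 2 often returns only a local minimizer. The next theorem allows it to return any point.

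**Theorem 4.1** *Run Algorithm 3.2 with arbitrary points $x^k$ in Step 2. Suppose that $b=\inf_xF_1(x,\rho_1)$ is finite and that the values $F(x^k,\rho_k,\varepsilon_k)$ are bounded above. Then the algorithm stops after finitely many steps.*

*Proof* Suppose it never stops. Then $h_k>\varepsilon_k$ for infinitely many $k$, since otherwise $\varepsilon_k$ would eventually decrease geometrically and the stopping test would be met. Hence $\rho_k\to\infty$. By (5),

$$(\rho_k-\rho_1)\,v(x^k)=F_1(x^k,\rho_k)-F_1(x^k,\rho_1)\le F(x^k,\rho_k,\varepsilon_k)-b, \tag{9}$$

so $v(x^k)\to0$. Since $h_k\le v(x^k)$, we can choose $K$ such that $h_K>\varepsilon_K$ and $h_k\le\delta$ for all $k\ge K$.

If $k\ge K$ and $h_k>\varepsilon_k$, then $\varepsilon_{k+1}=h_k\le\delta$. The algorithm does not stop at step $k+1$, so $h_{k+1}>\varepsilon_{k+1}=h_k$. By induction, $0<h_K<h_{K+1}<\cdots$. This contradicts $h_k\le v(x^k)\to0$. ∎

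**Remark 4.1** Theorem 4.1 of [1] concerns infinite runs of Algorithm 3.2 with bounded values $F(x^k,\rho_k,\varepsilon_k)$. It asserts that such runs are bounded and that their limit points are feasible Fritz John points. If Step 2 is solved globally, then $b$ is finite by (6). The same is true if $f$ is coercive, as the proof in [1] assumes. In both cases our theorem shows that no such run exists, so the assertion holds vacuously. If neither condition is imposed, it can fail (Example 4.2).

**Corollary 4.1** *Suppose that every subproblem met by Algorithm 3.2 has a global minimizer and that Step 2 returns one. Then the algorithm stops at a point of $S_\delta$.*

*Proof* By (6), $b$ is finite. By (5) and comparison with feasible points,

$$f(x^k)\le F(x^k,\rho_k,\varepsilon_k)\le\varphi(0)+\tfrac12m\varepsilon_k. \tag{10}$$

Suppose the run is infinite, so that $\rho_k\to\infty$ as before. Put $B=2(\varphi(0)-b)/m$. Once $\rho_k\ge\rho_1+m$, (9) and (10) give $h_k\le v(x^k)\le(B+\varepsilon_k)/2$, and therefore $\varepsilon_{k+1}\le\max\{B,\varepsilon_k\}$. Thus $\{\varepsilon_k\}$ is bounded. By (10), Theorem 4.1 applies, which is a contradiction. At the final step $h_k\le\varepsilon_k\le\delta$, so (10) gives $x^k\in S_\delta$. ∎

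*Example 4.1 (exactness can fail under (A1) and (A2))* Consider

$$\min x\quad\text{s.t.}\quad x^2\le0 .$$

Assumption (A1) holds because $F(x,\rho,\varepsilon)\ge x+\rho x^2$, and (A2) holds because $\varphi(\delta)=-\sqrt\delta$. The minimizer $-1/(2\rho)$ of $F_1(\cdot,\rho)$ is infeasible for every $\rho$, so $F_1$ is not exact.

The iterates of Algorithm 3.1 satisfy the stationarity equation

$$1+\rho_kx^k\big(2-e^{-\rho_k(x^k)^2/\varepsilon_k}\big)=0,$$

and hence $(x^k)^2\ge1/(4\rho_k^2)$. If $x^k\in\mathcal F_{\varepsilon_k}$ held for all large $k$, then $\rho_k$ would be eventually constant, and this bound would contradict $\varepsilon_k\to0$. So the conclusion of Lemma 3.1 of [1] fails for this problem, while Theorem 3.1 above applies and gives $x^k\to0$.

Since $\rho_k\le2^{k-1}\rho_1$, we also have $(x^k)^2\ge4^{-k}\rho_1^{-2}$. The order $\log(1/\delta)$ in Corollary 3.1(a) therefore cannot be improved.

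*Example 4.2 (the finiteness of $b$ cannot be dropped)* Let $n=m=1$, $g_1(x)=x$, $\varepsilon_1=1$ and $r_k=\sigma^{k-1}\rho_1$. Choose a smooth function $f$ such that

$$f(x)=(x-k-1)^2-P_{r_k,\,k}(x)\qquad\text{for }|x-k-1|\le\tfrac14,\quad k=1,2,\dots$$

This is possible because the intervals are separated and (3) is smooth for $t>0$. Then $x^k=k+1$ is a strict local minimizer of $F(\cdot,r_k,k)$, with value $0$. With these points, Algorithm 3.2 has $\rho_k=r_k$ and $\varepsilon_k=k<h_k$ for every $k$. The run is infinite, its penalty values are bounded, and its iterates are unbounded.
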